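# Coarse Learnability over Combinatorial Priors via Local Exchanges

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gollapudi, Kumar and Munagala showed that model-based optimization over a generative prior is sample-efficient under *coarse learnability*. This assumption asks a learner, given polynomially many samples of a Gibbs target, to cover that target within a polynomial factor outside a set of exponentially small mass. We ask which combinatorial solution spaces admit such a learner when the cost is an unknown linear function.

For the uniform prior on the solutions of any 0/1 program $Ax=b$ in $n$ variables, the answer depends on one number: the maximum vertex degree $\Delta$ of the solution polytope. With $\widetilde O(n^3\Delta)$ samples, maximum likelihood followed by a short random walk covers the target within a factor of 6 at **every** point and every temperature. With $m\le\Delta/(48K)$ samples, every learner can be forced to leave mass $\Omega(1/m)$ uncovered at factor $K$. Thus coarse learnability holds if and only if $\Delta$ is polynomial.

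We also obtain constant-factor coverage at every point for all priors whose tilts mix rapidly under moves of at most two coordinates. These include all matroids. Consequently, spanning trees and binary Markov chains are coarsely learnable, while perfect matchings and ternary Markov chains are not.

## 1 Introduction

Model-based optimization alternates between drawing good solutions and fitting a model to them. Its weak point is the solutions that have not yet appeared in a sample, since a fitted model that neglects them may never propose them. Awasthi et al. [1] isolate a condition that rules this out, called coarse learnability, and prove that their algorithm ALDrIFT has polynomial sample complexity under it. The condition requires the learner to cover regions far too rare to be sampled. In every case verified in [1], either the dimension is constant or the coverage factor is exponential in the dimension. This leaves its status unclear on the combinatorial spaces that motivate it.

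### 1.1 Coarse Learnability with a Combinatorial Prior

We consider targets $p_\tau(s)\propto\mathcal L(s)e^{-\tau d(s)}$, where $\mathcal L$ is a known prior on $S\subseteq\{0,1\}^n$ and $d$ is an unknown linear cost. This is the exponential-family setting of [1, Section 6.2], taken to growing dimension and arbitrary temperature. Our question is:

> *What property of the solution space decides whether its Gibbs distributions are coarsely learnable?*

**The Obstruction.** Suppose every sample equals one solution $u$. The runner-up could be any neighbor of $u$ on the polytope $\mathrm{conv}(S)$, and could have probability of order $1/m$. The learner must reserve mass for all these neighbors, so there cannot be too many of them.

**Coverage via Local Exchanges.** This obstruction involves only nearly deterministic targets. A general target may be spread over exponentially many solutions, with further rare regions at many scales. We show that, for 0/1 programs in equality form, these cause no additional difficulty. Any solution that the fitted model underestimates must have a neighborhood much heavier than itself. A short random walk therefore repairs all the underestimates at once.

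**Summary of Contributions.**

- **Learning Algorithm:** We give a learner, FitWalk, that leaves *zero* mass uncovered at factor 6 whenever the prior has an exchange property (Theorem 2).
- **Characterization:** For every 0/1 program in equality form, the number of samples needed for this guarantee is $\Delta$, up to a factor polynomial in $n$ (Theorem 6).
- **Rapidly Mixing Priors:** A second argument proves coarse learnability from a spectral gap. It covers all matroids and high-temperature Ising priors (Theorem 9).
- **Limits of Maximum Likelihood:** A learner that stays inside the exponential family can need exponentially many samples, however it is regularized (Proposition 1).

### 1.2 Related Work

**Learnability and Coverage.** The closest work besides [1] is that of Chen et al. [2], who bound the uncovered mass of maximum likelihood by a complexity term divided by the sample size. We determine when uncovered mass below the scale $1/m$ is attainable. Straszak and Vishnoi [3] prove that maximum-entropy distributions are stable in total variation, which does not control ratios at rare points. Our envelopes are local versions of Shtarkov's normalized maximum likelihood [4].

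**Local Search.** Polytope adjacency is the smallest neighborhood for which local search is exact for all linear costs [5]. Theorem 6 thus says that an equality-form program is coarsely learnable precisely when it has exact neighborhoods of polynomial size. Mutating samples from a fitted model is an established heuristic in evolutionary computation [6].

**Exchange Arguments.** The decomposition in Lemma 7 is classical [7, 8]. Weight-preserving injections on pairs of configurations are familiar from Jerrum and Sinclair [9], and approximate exchange for determinants appears in Anari et al. [10]. Our contribution is to use these tools to turn an average-case estimation error into a bound at every point.

## 2 Learning Framework with a Combinatorial Prior

Let $\mathcal L$ have support $S\subseteq\{0,1\}^n$, with $|S|\ge2$. Its *tilts* form the family
$$\mathcal P=\{p_\theta:\theta\in\mathbb R^n\},\qquad p_\theta(s)\propto\mathcal L(s)e^{\theta\cdot s}.$$
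These are exactly the targets with affine costs. Coordinates may be indicators of joint events, so costs with interactions are included (Section 5.3).

For $K\ge1$, the mass of $p$ that a model $q$ leaves uncovered is
$$\mathrm{miss}_K(p,q)=\Pr_{s\sim p}[\,p(s)>Kq(s)\,].$$
We write $d_{\rm tv}$ for total variation distance and $H^2(p,q)=1-\sum_s\sqrt{p(s)q(s)}$ for squared Hellinger distance. Recall that $H^2\le d_{\rm tv}$.

The following is Assumption 2 of [1], with the dimension made explicit.

**Definition 1.** A sequence of priors is *coarsely learnable* if a learner has the following guarantee for all $K\ge\mathrm{poly}(n,T,D)$ and all $\varepsilon,\delta\in(0,1)$. Let $p_\tau$ be any target with $0\le\tau\le T$ and affine cost $d:S\to[0,D]$. From $m=\mathrm{poly}(K/\delta,\ln(1/\varepsilon))$ independent samples of any distribution $\hat p$, the learner outputs $q$ such that, with probability at least $1-\delta$,
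$$\mathrm{miss}_K(p_\tau,q)\le O(d_{\rm tv}(\hat p,p_\tau))+\varepsilon.$$

As in the fitting step of ALDrIFT, the learner sees samples but not their costs. Our results concern the sample complexity of this learning problem. They do not concern running time, or the number of cost evaluations needed to optimize an affine function.

## 3 FitWalk: A Learner with Provable Guarantees

We first explain why fitting alone is insufficient.

### 3.1 A Simple Heuristic: Maximum Likelihood

For independent bits, one can protect unseen values by moving the fitted probabilities slightly away from 0 and 1. In general, no adjustment of the parameters works.

Fix $a\in(0,1)$ and the vectors $v_1=(1,0)$, $v_2=(1,a)$, $v_3=(0,1)$, $v_4=(a,1)$. Let $\mathcal L(\{i,j\})\propto\det(v_i,v_j)^2$, and put $T=2\ln(1/a)$.

**Proposition 1.** *Suppose a learner for this prior always outputs a member of $\mathcal P$, and $mK<e^T/21$. Then for some target with $\tau\le T$ and $D=2$, it has $\mathrm{miss}_K\ge1/(42m)$ with probability at least $7/15$.*

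*Proof.* The sets $\{1,2\}$ and $\{3,4\}$ each have weight $a^2$. The other four sets, which we call mixed, have total weight in $[3,4]$. Every $q\in\mathcal P$ satisfies
$$q(\{1,2\})\,q(\{3,4\})=a^4\,q(\{1,4\})\,q(\{2,3\})\le a^4/4,$$
so it gives one of the two unmixed sets mass at most $a^2/2$.

Choose $\tau\in(0,T)$ with $a^2e^\tau=1/(10m)$, and consider the costs $|s\cap\{3,4\}|$ and $|s\cap\{1,2\}|$. Each target gives its favored unmixed set mass at least $1/(42m)>Ka^2/2$. Under either target, all samples are mixed with probability at least $14/15$, and the conditional law of the samples is then the same for both. Under this conditional law, one of the two unmixed sets receives mass at most $a^2/2$ with probability at least $1/2$. Take the target that favors it. ∎

This prior is nevertheless coarsely learnable, uniformly in $a$ (Section 6.1).

### 3.2 FitWalk Algorithm

Let $\Gamma$ be a graph on $S$ with maximum degree $\Delta\ge1$. Let $W$ be the random walk that moves to each neighbor with probability $1/\Delta$ and otherwise stays in place.

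> **Algorithm 1: FitWalk.** Input: samples $s_1,\dots,s_m\in S$.
>
> 1. **Fit.** Choose $p\in\mathcal P$ whose likelihood is at least half the supremum. Make the choice a function of the sufficient statistic $\sum_i s_i$.
> 2. **Walk.** Return $q=\sum_{j\ge0}2^{-j-1}\,pW^j$.

**Remarks.** To sample from $q$, draw from $p$ and take steps of $W$ until a fair coin shows heads. The expected number of steps is one. The walk plays the role of the inflated Gaussian variance in [1].

## 4 The Exchange Property and Sample Complexity of FitWalk

**Definition 2.** Let $\kappa,R\ge1$. For $u,s\in S$, a vector $z$ is a *$\kappa$-exchange* if $u+z\in S$, the point $s-z$ is a neighbor of $s$ in $\Gamma$, and
$$\mathcal L(u)\mathcal L(s)\le\kappa\,\mathcal L(u+z)\mathcal L(s-z).\tag{1}$$
The pair $(\mathcal L,\Gamma)$ has the *$(\kappa,R)$-exchange property* if, for all $u,s\in S$, we can write $s-u=\sum_i c_iz_i$ with each $z_i$ a $\kappa$-exchange for $u,s$ and $\sum_i|c_i|\le R$.

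An exchange preserves the sum of the two solutions. Hence (1) also holds with any tilt in place of $\mathcal L$.

**Theorem 2.** *Suppose $(\mathcal L,\Gamma)$ has the $(\kappa,R)$-exchange property, and*
$$m\ge576\,\kappa\Delta R^2\left(n\ln(m+1)+\ln\frac2\delta\right).$$
*Given $m$ samples from any $p^*\in\mathcal P$, with probability at least $1-\delta$, FitWalk returns $q$ such that*
$$p^*(s)\le6\,q(s)\qquad\text{for every }s\in S.$$
*Moreover, if $\kappa$, $\Delta$ and $R$ are polynomial in $n$, then the prior is coarsely learnable.*

The sample size does not depend on $T$, $D$ or $\varepsilon$.

### 4.1 Proof of Theorem 2

Call a distribution $q$ an *$(\eta,K)$-envelope* of $p\in\mathcal P$ if $p'\le Kq$ pointwise for every $p'\in\mathcal P$ with $H^2(p,p')\le\eta$.

We first reduce learning to the construction of envelopes. This uses the standard likelihood-ratio bound and the minimum-distance estimator of Yatracos (see [11]).

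**Lemma 3.** *Suppose every $p\in\mathcal P$ has an $(\eta,K)$-envelope $q_p$, where $\eta\le1$ and $K\ge2$.*

*(a) If $m\eta\ge n\ln(m+1)+\ln(2/\delta)$ and the samples come from $p^*\in\mathcal P$, then with probability at least $1-\delta$ the fit $p$ of Algorithm 1 satisfies $H^2(p,p^*)\le\eta$. In particular, $p^*\le Kq_p$.*

*(b) From $O((n+\ln(1/\delta))/\eta^2)$ samples of any $\hat p$, one can find $q$ such that, with probability at least $1-\delta$, we have $\mathrm{miss}_{2K}(p^*,q)\le8\,d_{\rm tv}(\hat p,p^*)$ for all $p^*\in\mathcal P$.*

*Proof.* (a) There are at most $(m+1)^n$ possible fits. Fix one, $p$, with $H^2(p,p^*)>\eta$. Markov's inequality for the square root of the likelihood ratio gives
$$\Pr\Big[\prod_i\frac{p(s_i)}{p^*(s_i)}\ge\frac12\Big]\le\sqrt2\,(1-\eta)^m.$$
A union bound proves the claim.

(b) Let $\|\mu-\nu\|$ be the supremum of $|\mu(F)-\nu(F)|$ over open halfspaces $F$. This is at most $d_{\rm tv}(\mu,\nu)$. Equality holds on $\mathcal P$, since log-ratios of tilts are affine.

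Halfspaces have VC dimension $n+1$, so with probability at least $1-\delta$ the empirical measure $\mu_m$ satisfies $\|\mu_m-\hat p\|\le\eta/8$. Choose $p\in\mathcal P$ minimizing $\|p-\mu_m\|$ to within $\eta/4$, and output $q=(p+q_p)/2$. With $\rho=d_{\rm tv}(\hat p,p^*)$,
$$d_{\rm tv}(p,p^*)\le2\|p^*-\mu_m\|+\eta/4\le2\rho+\eta/2.$$
If $\rho\le\eta/4$, then $H^2(p,p^*)\le\eta$, so $p^*\le2Kq$ everywhere. Otherwise $d_{\rm tv}(p,p^*)\le4\rho$, and the set $\{p^*>2p\}$ has $p^*$-mass at most $8\rho$. Outside this set, $p^*\le4q\le2Kq$. ∎

**Lemma 4.** *Let $p,p'\in\mathcal P$, $f=\ln(p'/p)$ and $B=\{s:|f(s)|>\gamma\}$, where $0<\gamma\le1$. Then $p(B)$ and $p'(B)$ are both at most $16H^2(p,p')/\gamma^2$.*

*Proof.* On $B$ we have
$$(\sqrt p-\sqrt{p'})^2\ge(1-e^{-\gamma/2})^2\max(p,p')\ge\frac{\gamma^2}{8}\max(p,p').$$
The left side sums over $S$ to $2H^2(p,p')$. ∎

The next lemma is the main step.

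**Lemma 5.** *Under the $(\kappa,R)$-exchange property, $q=\sum_{j\ge0}2^{-j-1}pW^j$ is an $(\eta,2e)$-envelope of $p\in\mathcal P$, where $\eta=1/(576\kappa\Delta R^2)$.*

*Proof.* Let $p'\in\mathcal P$ have $H^2(p,p')\le\eta$, and write
$$f(s)=\ln\frac{p'(s)}{p(s)}=g\cdot s+\text{const}.$$
Set $\gamma=1/(3R)$ and $B=\{|f|>\gamma\}$. By Lemma 4, $p'(B)\le1/(4\kappa\Delta)$.

Fix a point $s$ with $f(s)>1$, and let $N(s)$ be its set of neighbors. For each $u\in S\setminus B$ we have $g\cdot(s-u)>2/3$. By Definition 2, some $\kappa$-exchange $z=z(u)$ therefore has $|g\cdot z|>2\gamma$. Since $|f(u)|\le\gamma$, this forces $u+z\in B$.

The map $u\mapsto(u+z,\ s-z)$ thus sends $S\setminus B$ into $B\times N(s)$. It is injective, because the two components sum to $u+s$. Applying (1) to $p'$ and summing over $u$ gives
$$p'(S\setminus B)\,p'(s)\le\kappa\,p'(B)\,p'(N(s)).$$
Since $p'(S\setminus B)\ge1/2$, we obtain
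$$p'(s)\le\frac{p'(N(s))}{2\Delta}\le\tfrac12(p'W)(s).$$

At all other points, $f(s)\le1$ and so $p'(s)\le e\,p(s)$. Hence, everywhere on $S$,
$$p'\le e\,p+\tfrac12\,p'W.$$
Iterating $J$ times gives $p'\le e\sum_{j<J}2^{-j}pW^j+2^{-J}p'W^J$. Letting $J\to\infty$ yields $p'\le2e\,q$. ∎

*Proof of Theorem 2.* Since $2e<6$, the first claim follows from Lemmas 5 and 3(a). The second follows from Lemmas 5 and 3(b). ∎

## 5 Sample Complexity for 0/1 Programs

Let $\mathcal L$ be uniform on
$$S=\{x\in\{0,1\}^n:Ax=b\},$$
where $A$ and $b$ are arbitrary. Let $\Gamma$ be the graph of the polytope $\mathrm{conv}(S)$, and let $\Delta$ be its maximum degree.

An inequality whose slack is always 0 or 1 can be put in this form. Its slack variable is affine in $x$, so adding it changes neither $\mathcal P$ nor $\Gamma$. The setting therefore includes matchings, independent sets and set packings.

**Theorem 6.** *For every such program, the following hold.*

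*(a) For some $m=O\big(n^2\Delta\,(n\ln(2n\Delta)+\ln(1/\delta))\big)$ and every target $p^*$, FitWalk achieves $\mathrm{miss}_6(p^*,q)=0$ with probability at least $1-\delta$.*

*(b) If $mK\le\Delta/48$, then for every learner there is a target $p^*$ with $\tau=2n$ and $D=n$ such that $\mathrm{miss}_K(p^*,q)\ge1/(12m)$ with probability at least $3/5$.*

*(c) A sequence of programs is coarsely learnable if and only if $\Delta\le\mathrm{poly}(n)$.*

**Remarks.** Lemma 4 and the proof of Lemma 3(a) show that the fit alone has $\mathrm{miss}_3=O(n\ln(m+1)/m)$ at constant confidence. So for any fixed $K\ge6$, the best achievable uncovered mass is $1/m$, up to a factor $O(n\ln(m+1))$, until $m$ is of order $\Delta$. By $m=\widetilde O(n^3\Delta)$ it is exactly zero.

### 5.1 Verifying the Exchange Property

Let $[u,v]$ be the set of points of $\{0,1\}^n$ that agree with $u$ and $v$ wherever these two agree.

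**Lemma 7.** *Distinct $u,v\in S$ are adjacent if and only if $S\cap[u,v]=\{u,v\}$. Moreover, $(\mathcal L,\Gamma)$ has the $(1,n)$-exchange property.*

*Proof.* If $S\cap[u,v]=\{u,v\}$, then the segment $uv$ is the intersection of $\mathrm{conv}(S)$ with a face of the cube, and so is an edge.

Suppose instead that $S\cap[u,v]$ contains a third point $w$. Then $w'=u+v-w$ is a 0/1 vector with $Aw'=b$. The segments $uv$ and $ww'$ share a midpoint, so $uv$ is not an edge. Also
$$v-u=(w-u)+(w'-u),$$
and the two terms are nonzero with disjoint supports.

Given $u,s\in S$, repeat this splitting to write $s-u=z_1+\dots+z_r$. The supports are disjoint, $r\le n$, and each $u+z_i$ is adjacent to $u$. The vector $s-u-z_i$ lies in the kernel of $A$, and translation by it maps $[u,u+z_i]$ bijectively onto $[s-z_i,s]$. This bijection preserves membership in $S$. Hence $s-z_i$ is in $S$ and is adjacent to $s$. Finally, (1) holds with $\kappa=1$ because the prior is uniform. ∎

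Theorem 6(a) and the "if" direction of (c) now follow from Theorem 2.

### 5.2 The Lower Bound

*Proof of Theorem 6(b).* Let $u$ have degree $\Delta$, and put $w=1/(10m)$. Since $m\le2^n/48$, we have $w\ge2^{-n}$.

For each neighbor $v$ of $u$, choose a coordinate $j$ with $u_j\ne v_j$, and define
$$d_v(x)=\big|\{i:u_i=v_i\ne x_i\}\big|+\frac{\ln(1/w)}{2n}\,\mathbf 1[x_j\ne u_j].$$
This cost is affine on the cube and takes values in $[0,n]$. Let $p_v$ be its target at $\tau=2n$.

Relative to $u$, the point $v$ has weight $w$. By Lemma 7, every other point of $S$ has cost at least 1, so these points have total weight at most $2^ne^{-2n}\le w$. Therefore
$$p_v(u)\ge1-2w,\qquad p_v(v)\ge\frac{w}{1+2w}\ge\frac1{12m}.$$
In particular, all $m$ samples equal $u$ with probability at least $4/5$.

Let $q$ be the learner's possibly random output on this sample. At most $12mK\le\Delta/4$ points can have $q$-mass at least $1/(12mK)$. By averaging, some neighbor $v$ has $q(v)<1/(12mK)$ with probability at least $3/4$. Under the target $p_v$, the point $v$ is then uncovered with probability at least $3/5$. ∎

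*Proof of the "only if" direction of (c).* Apply Definition 1 with $T=2n$, $D=n$, $\hat p=p_\tau$, $\delta=1/2$ and $\varepsilon=2^{-n}$. This gives a learner with $m$ and $K$ polynomial in $n$. If $\Delta\ge48mK$, then $1/(12m)>2^{-n}$, and part (b) contradicts its guarantee. So $\Delta<48mK$. ∎

### 5.3 Examples

Consider a pairwise graphical model on a graph $G$, with $k$ values per vertex and all potentials unknown. Use one coordinate for each value of a vertex and one for each pair of values on an edge. Consistency of these indicators is a system of linear equations, so Theorem 6 applies.

In an assignment belonging to $[u,v]$, every vertex takes its value from $u$ or from $v$, and every edge takes its pair of values from $u$ or from $v$. Such an assignment chooses one side on each connected component of the set where $u$ and $v$ disagree. By Lemma 7, two assignments are adjacent exactly when this set is connected. Hence
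$$\Delta=\sum_{\emptyset\ne U\text{ connected in }G}(k-1)^{|U|}.$$

Likewise, two perfect matchings are adjacent exactly when they differ on a single cycle. This gives the following classification, where Markov chains may have position-dependent transitions.

| Targets | $\Delta$ | Coarsely learnable |
|---|---|---|
| $N$ independent variables with $k$ values | $N(k-1)$ | Yes |
| Binary Markov chains of length $N$ | $N(N+1)/2$ | Yes |
| Ternary Markov chains of length $N$ | $\ge2^N$ | No |
| Ising models on a complete binary tree with $N$ leaves | $\ge2^N$ | No |
| Weighted perfect matchings of $K_{N,N}$ | $\ge(N-1)!$ | No |

## 6 Coarse Learnability for Weighted and Matroid Priors

For weighted priors, the degree of the support is no longer enough. Take a program with exponential $\Delta$ and give each infeasible point relative prior weight $e^{-2n}$. The support becomes the whole cube, which has degree $n$, yet the proof of Theorem 6(b) still applies with the original $\Delta$. We now give positive results for three classes of priors.

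### 6.1 Bounded Interactions and Determinantal Priors

Suppose $\mathcal L$ is positive on the cube, and the conditional odds of each bit vary by at most a factor $\kappa$ as the other bits change. Then swapping any one bit on which $u$ and $s$ differ satisfies (1). Theorem 2 applies with $\Gamma$ the hypercube and $\Delta=R=n$. This includes Ising priors with bounded degree and bounded couplings, even when their Glauber dynamics mixes slowly.

Next, let $V$ be a real $k\times n$ matrix of rank $k$. For a $k$-set $s$, write $V_s$ for the submatrix of columns in $s$, and let $\mathcal L(s)\propto\det(V_s)^2$. Taking $V$ to be a reduced incidence matrix gives the uniform spanning tree. Let $\Gamma$ join sets that differ by one swap, so that $\Delta\le n^2$.

**Proposition 8.** *Every such prior has the $(n^4,n^2)$-exchange property.*

*Proof.* Fix $u,s\in S$ and put $M=V_u^{-1}V_s$. For $i\in u$ and $j\in s$, let $c_{ij}=M_{ij}(M^{-1})_{ji}$. Every row and column of $(c_{ij})$ sums to 1. If $i\ne j$ and either index lies in $u\cap s$, then $c_{ij}=0$. So these sums remain 1 after restriction to $(u\setminus s)\times(s\setminus u)$. On this restriction, Cramer's rule gives
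$$\mathcal L(u-i+j)\,\mathcal L(s-j+i)=c_{ij}^2\,\mathcal L(u)\mathcal L(s).$$

Join $i$ to $j$ when $|c_{ij}|\ge n^{-2}$. Each resulting edge gives an $n^4$-exchange $\mathbf 1_j-\mathbf 1_i$. For a connected component with row set $I$ and column set $J$,
$$|I|-|J|=\sum_{i\in I,\,j\notin J}c_{ij}-\sum_{i\notin I,\,j\in J}c_{ij}.$$
The right side has absolute value less than 1, so $|I|=|J|$.

Pair the rows and columns within each component, and join each pair by a path of length less than $n$. This writes $s-u$ as a signed sum of at most $n^2$ exchanges. ∎

For spanning trees, it therefore suffices to fit edge weights and apply a geometric number of random edge swaps.

### 6.2 Rapidly Mixing Priors

General matroids have no determinant identity, so we use a different envelope. Say that $\mathcal L$ has *local relaxation time* $\Lambda\ge1$ if every $p\in\mathcal P$ has a reversible chain that changes at most two coordinates per step and satisfies
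$$\mathrm{Var}_p(\phi)\le\frac\Lambda2\,\mathbb E\big[(\phi(X)-\phi(X'))^2\big]\quad\text{for all }\phi.\tag{2}$$
Here $(X,X')$ is one step of the stationary chain. Condition (2) says that the spectral gap is at least $1/\Lambda$.

**Theorem 9.** *If $\mathcal L$ has local relaxation time $\Lambda$, then every $p\in\mathcal P$ has an $(\eta,4)$-envelope with $\eta=2^{-19}\Lambda^{-2}n^{-8}$. Hence $\widetilde O(\Lambda^2n^9)$ samples suffice for $\mathrm{miss}_4=0$, and the prior is coarsely learnable when $\Lambda\le\mathrm{poly}(n)$.*

Two published results supply the hypothesis.

- **Matroids.** Anari, Liu, Oveis Gharan and Vinzant [12] prove that the basis-exchange (down-up) walk has spectral gap at least $1/k$ for every strongly log-concave distribution on $k$-sets. This class is closed under tilts and contains the uniform distribution on the bases of any matroid. So $\Lambda\le n$.
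- **Ising models.** Eldan, Koehler and Zeitouni [13] prove that Glauber dynamics for $\exp(\tfrac12x^\top Jx+h\cdot x)$ on $\{\pm1\}^n$ has spectral gap at least $(1-\|J\|_{\rm op})/n$, for every $h$, when $0\preceq J\prec I$.

*Proof of Theorem 9.* We find integer statistics that are nearly constant under $p$. Conditioned on these statistics, all nearby tilts agree with $p$ up to a constant factor. The spectral gap then forces deviations of the statistics to decay geometrically.

Set
$$\gamma=\frac1{8n^2},\qquad\beta=\frac1{384\Lambda^2n^4}.$$

**Constructing the Envelope.** Use the chain for $p$. It has at most $2n^2$ possible nonzero moves $z=X'-X$. Call $z$ *frequent* if $\Pr[X'-X=z]>2\beta$. Join coordinates $i$ and $j$ if some frequent move has support $\{i,j\}$.

In each connected component $C$, choose a root $r$, a spanning tree, and one frequent move for each tree edge. There is a unique vector $\sigma^C$, with entries $\pm1$ on $C$ and 0 elsewhere, that has $\sigma^C_r=1$ and is orthogonal to the chosen moves. Call $C$ *rigid* if $\sigma^C$ is orthogonal to every frequent move. Define
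$$Y(s)=(\sigma^C\cdot s)_{C\text{ rigid}}.$$

Frequent moves preserve $Y$, so $\Pr[Y(X)\ne Y(X')]\le4n^2\beta$. Summing (2) over the indicators of the events $\{Y=y\}$ gives
$$1-\sum_y p(Y=y)^2\le4\Lambda n^2\beta.$$
The most likely value $y^*$ therefore satisfies $p(Y\ne y^*)\le4\Lambda n^2\beta$.

Put $w(y)=(4n)^{-\|y-y^*\|_1}$. At most $(2n)^j$ integer vectors lie at $\ell_1$-distance $j$ from $y^*$. So the sum $Z$ of $w(y)$ over attainable values of $Y$ is at most 2. Our envelope is
$$q=\frac1Z\sum_y w(y)\,p(\,\cdot\mid Y=y).$$

Now fix $p'\in\mathcal P$ with $H^2(p,p')\le\eta$. Write $f(s)=\ln(p'(s)/p(s))=g\cdot s+\text{const}$, and let $B=\{|f|>\gamma\}$. By Lemma 4, $p(B)\le\beta$ and $p'(B)\le\beta$.

**Comparing the Conditional Distributions.** Since $\Pr[X\in B\text{ or }X'\in B]\le2\beta$, each frequent move $z$ occurs between two points outside $B$. Thus $|g\cdot z|\le2\gamma$. Following tree paths from the root of a component $C$ gives
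$$|g_i-g_r\sigma_i^C|\le2\gamma(n-1)\qquad(i\in C).$$

If $C$ is not rigid, some frequent $z$ has $\sigma^C\cdot z\ne0$. This $z$ is supported in $C$. It has at most two nonzero entries, so $|\sigma^C\cdot z|=\|z\|_1$. Hence
$$|g_r|\,\|z\|_1\le2\gamma+2\gamma(n-1)\|z\|_1.$$
This gives $|g_r|\le2\gamma n$, and so $|g_i|\le4\gamma n$ throughout $C$.

It follows that $g$ is within $\ell_\infty$-distance $4\gamma n$ of a linear combination of the rigid vectors $\sigma^C$. On any level set of $Y$, the function $f$ then varies by at most $4\gamma n^2=1/2$. Consequently,
$$p'(s\mid Y=y)\le\sq{e}\;p(s\mid Y=y).\tag{3}$$

**Bounding the Deviations.** We claim that
$$p'(Y=y)\le w(y)\quad\text{for every }y.\tag{4}$$
This is trivial for $y=y^*$. For the other values, first note that
$$p'(Y\ne y^*)\le e^\gamma\,p(Y\ne y^*)+p'(B)\le6\Lambda n^2\beta=:\alpha\le\tfrac12.$$
Fix $y\ne y^*$ and define the integer-valued affine function
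$$h(s)=\sum_{C\text{ rigid}}\mathrm{sign}(y_C-y_C^*)\,(Y_C(s)-y_C^*).$$
It equals 0 on $\{Y=y^*\}$ and $\|y-y^*\|_1$ on $\{Y=y\}$. Its linear coefficients lie in $\{0,\pm1\}$, so changing at most two coordinates changes $h$ by at most 2.

Consider the further tilt $p''\propto p'\,(4n)^h$, which belongs to $\mathcal P$. Let
$$A_-=\sum_{h(s)\le0}p'(s)(4n)^{h(s)},\qquad A_+=\sum_{h(s)>0}p'(s)(4n)^{h(s)}.$$
Then $A_-\ge p'(Y=y^*)\ge1/2$. The chain for $p''$ can leave $\{h>0\}$ only from a point with $h\in\{1,2\}$. Applying (2) for $p''$ to the indicator of $\{h>0\}$ gives
$$\frac{A_-A_+}{(A_-+A_+)^2}\le\Lambda\,p''(h\in\{1,2\})\le\frac{\Lambda\alpha(4n)^2}{A_-+A_+}.$$
By the choice of $\beta$, we have $\Lambda\alpha(4n)^2=1/4$. So $A_-A_+/(A_-+A_+)\le1/4$. If $A_+\ge1$, the left side would be at least $1/3$. Therefore
$$p'(Y=y)\,(4n)^{\|y-y^*\|_1}\le A_+<1,$$
which proves (4).

Multiplying (3) and (4) gives $p'\le\sqrt e\,Z\,q\le4q$. The learning guarantees follow from Lemma 3. ∎

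## 7 Conclusion

For 0/1 programs in equality form, coarse learnability is equivalent to polynomial vertex degree. It also holds for all matroid priors and for the determinantal and Ising priors of Section 6. In each positive case, samples from the target yield a constant coverage factor with no exceptional set. For these priors and linear costs, the learnability assumption behind ALDrIFT is therefore a theorem.

We have not shown that polynomial degree suffices for the uniform prior on an *arbitrary* subset of the cube. Nor do we know whether Theorem 9 extends to moves of three or more coordinates, since its proof needs the rigid statistics to have coefficients in $\{0,\pm1\}$. Finally, the negative example of ternary Markov chains bears on the language-model application in [1]. Any proof of coarse learnability for sequence models must exclude some costs on consecutive tokens, or give the learner more information than samples.
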